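# A Sharp Factor of Three for Unknown Target Maneuvers in Linearized Intercept-Angle Guidance with a Monotone Missile Response

Claude

*Autonomous unpublished manuscript*

## Abstract

The intercept angles that an acceleration-limited missile can reach have been characterized for a known target maneuver. This paper bounds the additional acceleration needed when the maneuver is bounded but unknown. The engagement is planar and linearized, with a fixed final time, perfect measurements, and missile and target dynamics of arbitrary order. The benchmark is the smallest acceleration bound with which the missile can answer every maneuver that is announced in full when it begins.

If the ratio of the missile's miss and angle influence functions is monotone in the time-to-go, three times the benchmark suffices against every unannounced maneuver. The guidance law is causal and affine in the target command. Exact terminal demands are still met exactly, and nonzero miss and angle tolerances are tripled. The factor three cannot be lowered. Without monotonicity, the statement holds with the factor eleven, for all dynamics and flight times. The critical maneuverability ratio for perfect interception at a prescribed angle is also obtained in closed form for autopilots of any common relative degree.

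## I. Introduction

An interceptor that must arrive from a prescribed direction needs more lateral acceleration than one that only has to hit. How much more depends on what is known about the target. Optimal-control designs take the future target maneuver as given, and their acceleration requirements follow from a reachability calculation. An evading target does not disclose its plans, so the designer must know how far that calculation can underestimate the true requirement.

Within the optimal-control framework, hard acceleration bounds were treated for the miss-only problem by Rusnak and Meir [1], and for time-varying limits by Nahum and Shaferman [2]. Azaryahu and Shaferman [3] recently combined a hard bound with a terminal intercept angle. For a zero-order missile with a monotone miss influence function, they obtained the interval of reachable angles. Their analysis assumes a known target maneuver.

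Differential games remove this assumption. Shaferman and Shima [4] solved the intercept-angle game with quadratic penalties in place of bounds. With hard bounds, the miss-only game was solved by Gutman [5] and Shinar [6], and Hayoun and Shima [7] gave the hit-to-kill condition for arbitrary-order adversaries. These bounded-control solutions rely on the zero-effort miss being a scalar. In one dimension, a missile that can answer every announced maneuver, whenever it begins, can also answer every unannounced one.

With two terminal demands this equivalence fails. In general game theory, the announced-maneuver test is known as program absorption, and it is exact under additional regularity conditions [8]. Otherwise the capture set is described by Pontryagin's alternating integral [9], which is usually computed numerically. No bound on the gap between the two that is independent of the dynamics and the flight time appears to be available.

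This work supplies such a bound for the linearized engagement. Under an arbitrary-order version of the monotonicity assumption of [3], with separate miss and angle tolerances, the worst-case gap is exactly three (Theorems 1 and 3). For arbitrary dynamics, including nonminimum-phase missiles, it is at most eleven. The same analysis gives the intercept-angle counterpart of the hit-to-kill condition of [7] (Theorem 2).

Several of the tools have precedents. Control laws affine in past disturbances are standard in robust control [10], and Bertsimas, Iancu, and Parrilo [11] proved their optimality for a class of scalar problems. The duality criterion of Lemma 1 is a causal relative of the zonotope containment certificates of [12]. It rests on the special geometry of planar zonotopes, also noted in [13]. The explicit law of Sec. V resembles the delay solutions of $L^1$-optimal control [14] and the time-stretching method of pursuit [15]. The main new step is the tangent-line construction of Sec. IV.B.

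Section II presents the model, and Sec. III formulates the problem and states the main result. Section IV proves it. Section V derives explicit requirements and establishes sharpness. Implementation and conclusions follow in Secs. VI and VII, and Lemma 1 is proved in the Appendix.

## II. Model Derivation

### A. Reduced-Order Dynamics

We use the linearized engagement of [3]. The missile and target have constant speeds $V_M,V_T$ and nonzero proper acceleration transfer functions $G_M,G_T$. The time-to-go $\tau$ decreases from $T$ to $0$. The line-of-sight projection coefficients are known polynomials $K_M(\tau)=\sum_i k_{M,i}\tau^i$ and $K_T(\tau)=\sum_i k_{T,i}\tau^i$.

The target command is a known nominal command, possibly zero, plus an unknown part $w_{\max}w$ with $|w|\le1$. The missile command is $u_{\max}u$. Let $Z_1,Z_2$ be the initial zero-effort miss and zero-effort angle under the nominal maneuver. Put $z=(Z_1,Z_2-\chi_c)$, where $\chi_c$ is the commanded intercept angle. The terminal miss and angle error form the vector

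$$z_f=z+\int_0^T\big[b(\tau)u(\tau)+c(\tau)w(\tau)\big]\,d\tau,\qquad b=u_{\max}(\tilde B_1,\tilde B_2),\quad c=w_{\max}(\tilde C_1,\tilde C_2)\tag{1}$$

The influence functions are [3]

$$\begin{aligned}\tilde B_1&=-\sum_i k_{M,i}(i+1)!\,\mathcal L^{-1}_\tau\!\left[\frac{G_M}{s^{i+2}}\right],&\tilde B_2&=\frac1{V_M}\mathcal L^{-1}_\tau\!\left[\frac{G_M}{s}\right]\\ \tilde C_1&=\sum_i k_{T,i}(i+1)!\,\mathcal L^{-1}_\tau\!\left[\frac{G_T}{s^{i+2}}\right],&\tilde C_2&=\frac1{V_T}\mathcal L^{-1}_\tau\!\left[\frac{G_T}{s}\right]\end{aligned}\tag{2}$$

Sections III and IV hold for any integrable $b$ and $c$ in Eq. (1). Time-varying bounds and time-varying linear dynamics are therefore included.

The acceptable terminal errors form a compact convex set $\mathcal M=-\mathcal M$. The main case is a *box*, $|z_{f,1}|\le\delta_1$ and $|z_{f,2}|\le\delta_2$. The choice $\delta_1=\delta_2=0$ means perfect interception at the commanded angle.

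### B. Monotone Missile Response

The missile response is called *monotone* if

$$b(\tau)=\beta(\tau)\,\big(-P(\tau),\,1\big)\tag{3}$$

where $\beta$ is a scalar function and $P$ is finite, nonnegative, and nondecreasing on $[0,T]$. Here $P=-\tilde B_1/\tilde B_2$ is the miss correction that accompanies a unit angle correction. The condition says that an earlier turn has at least as long a lever arm as a later one. Nothing is assumed about the target response.

For a zero-order missile, $P=V_M\tau K_M(\tau)$, so Eq. (3) follows from the monotonicity assumption and sign convention of [3]. It also holds for any cascade of first-order lags with constant $K_M>0$. In that case $P=V_MK_M\,y/y'$, where $y$ is the ramp response. The function $y$ is a convolution of log-concave functions and is therefore log-concave [16], so $y/y'$ is nondecreasing.

## III. Guidance Problem Formulation and Main Result

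The missile is said to *succeed at level* $\eta\ge0$ if $|u|\le\eta$ and $z_f\in\eta\mathcal M$. For exact terminal demands, $\eta u_{\max}$ is simply its acceleration bound.

### A. Known Maneuvers

Let $\eta_K$ be the smallest level at which the missile can succeed against every $|w|\le1$, given all of $w$ in advance, in each of the following situations:

1. The engagement starts at time-to-go $T$ from the state $z$.
2. The engagement starts at any time-to-go $\tau<T$ from the state $0$.

The second situation represents a maneuver that begins late, when the missile is already on course, and is announced as it begins. It is needed for a meaningful comparison even in the miss-only problem.

Write $h_W(l)=\sup_{x\in W}l\cdot x$ for the support function of a set $W$. Each situation is an inclusion between compact convex sets. Hence $\eta_K$ is the smallest $\eta$ such that

$$\mathbf 1_{\{\tau=T\}}|l\cdot z|+\int_0^\tau|l\cdot c|\ \le\ \eta\left[h_{\mathcal M}(l)+\int_0^\tau|l\cdot b|\right]\qquad\text{for all } l\in\mathbb R^2,\ \tau\in[0,T]\tag{4}$$

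Computing $\eta_K$ thus requires a search over only two scalars, $\tau$ and the direction of $l$.

### B. Unknown Maneuvers

A guidance law is a map $w\mapsto u$. It is *causal* if, for every $\tau$, the command on $[\tau,T]$ depends only on $w$ on $[\tau,T]$. The missile thus observes the present and past target commands, but not the future ones.

Let $\eta_U$ be the infimum of the levels at which some causal law, linear or nonlinear, succeeds from $z$ against every measurable $|w|\le1$. Either $\eta_K$ or $\eta_U$ is set to $+\infty$ if no level suffices.

**Theorem 1.** *Let $b,c$ be integrable on $[0,T]$ and let $z\in\mathbb R^2$.*

*(a) If the missile response is monotone and $\mathcal M$ is a box, then*
$$\eta_K\le\eta_U\le3\,\eta_K$$

*(b) For any missile response and any compact convex $\mathcal M=-\mathcal M$,*
$$\eta_K\le\eta_U\le11\,\eta_K$$

*When $\eta_K$ is finite, each upper bound is achieved by a causal law that is affine in $w$.*

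By scaling, part (a) also has the following meaning for $z=0$. A missile that can answer all announced maneuvers of size $w_{\max}$ can answer all unannounced maneuvers of size $w_{\max}/3$, with unchanged acceleration bound and tolerances.

## IV. Bounds on the Required Acceleration

### A. A Criterion for Guaranteed Interception

Every seminorm $N$ on $\mathbb R^2$ can be written as $N(x)=\int|l\cdot x|\,\pi_N(dl)$, with $\pi_N$ a finite measure on the unit circle. This is the classical fact that centrally symmetric planar convex bodies are zonoids [17, Sec. 3.5].

For a nonempty bounded convex set $W=-W$, let $\pi_W$ represent the seminorm $h_W$ in this way. By Fubini's theorem, we may define

$$\langle N,W\rangle=\int h_W\,d\pi_N=\int N\,d\pi_W\tag{5}$$

The two expressions show that this pairing is nondecreasing in both $W$ and $N$.

A *chain* is a family of seminorms $N_\tau$, $0\le\tau\le T$, that is nonincreasing in $\tau$. It may be viewed as a price on terminal errors that rises as intercept approaches.

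**Lemma 1.** *If a causal law succeeds at level $\eta$ against every $|w|\le1$, then every chain satisfies*

$$N_T(z)+\int_0^TN_\tau(c(\tau))\,d\tau\ \le\ \eta\left[\langle N_0,\mathcal M\rangle+\int_0^TN_\tau(b(\tau))\,d\tau\right]\tag{6}$$

*Conversely, if every chain satisfies Eq. (6), then an affine causal law succeeds at level $\eta$.*

The proof is given in the Appendix.

Equation (4) is Eq. (6) for the chain that equals $|l\cdot x|$ on $[0,\tau]$ and vanishes elsewhere. This proves $\eta_K\le\eta_U$.

Call a chain *layered* if it is a superposition of such elementary chains:

$$S_\tau(x)=\int\mathbf 1_{\{\tau\in I_a\}}\,|l_a\cdot x|\,\pi(da)$$

Here $\pi$ is a finite measure, the vectors $l_a$ are bounded, and each $I_a\subseteq[0,T]$ is an interval containing $0$.

From now on assume $\eta_K<\infty$, since otherwise there is nothing to prove. Apply Eq. (4) with $l=l_a$ and $\tau=\sup I_a$, and integrate over $a$. This shows that *every layered chain satisfies Eq. (6) with $\eta=\eta_K$*. It remains to approximate an arbitrary chain by a layered one.

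### B. Monotone Response: The Factor Three

Let $e_1,e_2$ be the unit vectors of the miss and angle axes. For a box, $\langle N,\mathcal M\rangle=\delta_1N(e_1)+\delta_2N(e_2)$.

**Lemma 2.** *Suppose that Eq. (3) holds. For every chain $N$ there is a layered chain $S$ such that, for all $\tau$,*

$$N_\tau\le S_\tau,\qquad S_\tau(b(\tau))\le3N_\tau(b(\tau)),\qquad S_0(e_i)\le3N_0(e_i),\quad i=1,2\tag{7}$$

*Proof.*

*1) Ordering the directions.* Introduce the coordinates $\big(-x_1,\ x_2+x_1/(P(T)+1)\big)$. In them, each of $e_1$, $e_2$, and $b(\tau)$ is a multiple of a vector $(p,1)$. The respective values of $p$ are

$$-(P(T)+1),\qquad 0,\qquad \frac{P(\tau)}{1-P(\tau)/(P(T)+1)}$$

Index these directions by $r\in R=\{e_1,e_2\}\sqcup[0,T]$. Set $\tau(e_i)=0$, and $\tau(r)=r$ on $[0,T]$. Then $p(r)$ is bounded, and

$$\tau(r)<\tau(r')\ \Longrightarrow\ p(r)\le p(r')\tag{8}$$

Put

$$R_\tau=\{r:\tau(r)\le\tau\},\qquad F(r)=N_{\tau(r)}\big((p(r),1)\big)\ge0$$

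We identify a linear functional $l$ with the line $l(p)=l\cdot(p,1)$.

*2) Construction.* For $a\ge0$, let $\lambda_a$ be the highest line of slope $-a$ that lies on or below all the points $(p(r),F(r))$:

$$\lambda_a(p)=\inf_{r\in R}\big[F(r)+a\,p(r)\big]-ap$$

It is concave and Lipschitz in $a$. Let $\lambda_a'$ denote its derivative with respect to $a$, which exists almost everywhere. Define

$$a_\tau=\inf\left\{\frac{F(r)+F(r')}{p(r')-p(r)}:\ r,r'\in R_\tau,\ p(r)<p(r')\right\}\tag{9}$$

This number is finite because $e_1,e_2\in R_\tau$, and it is nonincreasing in $\tau$. Therefore

$$S_\tau(x)=|\lambda_0\cdot x|+\int_0^{a_\tau}|\lambda_a'\cdot x|\,da\tag{10}$$

is a layered chain.

*3) Upper bound.* Fix $r\in R_\tau$ and let $f(a)=\lambda_a(p(r))$. Then $f$ is concave, $f(0)\ge0$, and $f\le F(r)$.

We claim that $f(a_\tau)\ge-F(r)$, that is,

$$F(r'')+a_\tau\big[p(r'')-p(r)\big]\ge-F(r)\qquad\text{for all }r''\in R$$

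This is clear if $p(r'')\ge p(r)$. Otherwise $r''\in R_\tau$ by Eq. (8), and the inequality follows from Eq. (9).

A concave function rises to its maximum and then falls, so

$$S_\tau\big((p(r),1)\big)=f(0)+\int_0^{a_\tau}|f'|\,da=2\max_{[0,a_\tau]}f-f(a_\tau)\le3F(r)\tag{11}$$

Taking $\tau=\tau(r)$ gives the two upper bounds in Eq. (7).

*4) Lower bound.* The seminorm $S_\tau$ is the support function of the symmetric convex set of functionals

$$\mathcal Z=\left\{\theta_*\lambda_0+\int_0^{a_\tau}\theta(a)\lambda_a'\,da:\ |\theta_*|\le1,\ |\theta(a)|\le1\right\}$$

A seminorm is the supremum of the functionals that it dominates. It therefore suffices to show that $\mathcal Z$ contains every $l$ with $|l\cdot x|\le N_\tau(x)$ for all $x$.

Such an $l$ satisfies $|l(p(r))|\le F(r)$ on $R_\tau$, because $N_\tau\le N_{\tau(r)}$ there. If its slope is $-\alpha$, Eq. (9) gives $|\alpha|\le a_\tau$. Consider the line

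$$\bar l=\tfrac12\big(l+\lambda_{a_\tau}\big)$$

Its slope is $-a$, where $a=(\alpha+a_\tau)/2\in[0,a_\tau]$. Clearly $\bar l(p(r))\le F(r)$ on $R_\tau$.

The same inequality holds outside $R_\tau$. Given $\varepsilon>0$, Eq. (9) and the boundedness of $p$ provide $r,r'\in R_\tau$ with

$$F(r)+F(r')\le a_\tau\big[p(r')-p(r)\big]+\varepsilon$$

Then $\lambda_{a_\tau}(p(r'))\le-F(r')+\varepsilon$, and so $\bar l(p(r'))\le\varepsilon/2$. Any $r''\notin R_\tau$ has $p(r'')\ge p(r')$ by Eq. (8), and $\bar l$ is nonincreasing. Letting $\varepsilon\to0$ gives $\bar l(p(r''))\le0\le F(r'')$.

By the definition of $\lambda_a$, it follows that $\bar l\le\lambda_a$. Equivalently,

$$l\ \le\ 2\lambda_a-\lambda_{a_\tau}=\lambda_0+\int_0^a\lambda_s'\,ds-\int_a^{a_\tau}\lambda_s'\,ds$$

The right-hand side belongs to $\mathcal Z$ and is parallel to $l$. Applying the same argument to $-l$ yields a parallel line of $\mathcal Z$ below $l$. Thus $l$ is a convex combination of two members of $\mathcal Z$. ∎

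*Proof of Theorem 1(a).* Given a chain $N$, take $S$ from Lemma 2. The left side of Eq. (6) for $N$ is at most the left side for $S$. Since $S$ is layered, that is at most $\eta_K$ times the bracket for $S$. By Eq. (7), this is at most $3\eta_K$ times the bracket for $N$. Lemma 1 now supplies the law. ∎

### C. Arbitrary Missile Response

Without monotonicity the directions cannot be ordered. Instead, the flight is divided into blocks, in each of which the chain is nearly constant along one direction.

*Proof of Theorem 1(b).* It suffices to verify Eq. (6) with $\eta=11\eta_K$ for chains that consist of finitely many norms. Indeed, given a chain, replace $N_\tau$ by its value at the first grid point not smaller than $\tau$, and add $\varepsilon\|x\|$. A chain is continuous outside a countable set of $\tau$. Hence both sides of Eq. (6) converge, by dominated convergence, as the grid is refined and $\varepsilon\to0$.

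List the norms in flight order, $N^1\le\dots\le N^J$. The first block starts at index $1$. A block that starts at $i$ ends at the largest index $e$ for which $N^e(x_*)<2N^i(x_*)$ for some $x_*$. The next block, if there is one, starts at $e+1$, and

$$N^{e+1}\ge2N^i\tag{12}$$

Normalize $N^i(x_*)=1$. Choose $l$ with $l\cdot x_*=1$ and $|l\cdot x|\le N^i(x)$ for all $x$. Choose $y\ne0$ with $l\cdot y=0$, and define $l'$ by

$$x=(l\cdot x)x_*+(l'\cdot x)y$$

For $i\le j\le e$, put

$$A^j(x)=2|l\cdot x|+N^j(y)\,|l'\cdot x|$$

Since $N^j(x_*)\le2$, the triangle inequality gives $N^j\le A^j$. It also gives

$$N^j(y)|l'\cdot x|=N^j\big(x-(l\cdot x)x_*\big)\le N^j(x)+2N^i(x)$$

Thus $A^j\le N^j+4N^i$. If another block follows, Eq. (12) yields $A^e\le3N^{e+1}$.

Let $S^j$ be $A^j$ plus the final seminorms $A^e$ of all earlier blocks. Each increment of $S^j$ is a finite sum of absolute values of functionals, so $S$ is layered. By Eq. (12), the earlier blocks contribute at most $3N^i(1+\tfrac12+\tfrac14+\cdots)=6N^i$. Hence

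$$N^j\le S^j\le N^j+10N^i\le11N^j$$

and the proof concludes as in part (a). ∎

## V. Explicit Acceleration Requirements

### A. Power-Law Influence Functions

For $\nu>0$, let $q_\nu$ be the unique root in $(0,1)$ of $q^{\nu+1}+(\nu+1)q=\nu$. For $k<1$, define

$$\Lambda_\nu(k)=\begin{cases}\nu\,q_\nu^{-\nu-1}(1-k)-1,&k\le q_\nu\\[2pt] k^{-\nu},&q_\nu\le k<1\end{cases}\tag{13}$$

**Lemma 3.** *Let $\mathcal M=\{0\}$, $z=0$, $\mu>0$, and $k<1$. Suppose that, as $\tau\to0$,*

$$b=\mu\tau^{\nu-1}\big(\tau+O(\tau^2),\ 1+O(\tau)\big),\qquad c=\tau^{\nu-1}\big(k\tau+O(\tau^2),\ 1+O(\tau)\big)\tag{14}$$

*If $\eta\mu<\Lambda_\nu(k)$, then for every $T>0$ some chain violates Eq. (6). Moreover, $\eta_U\to\Lambda_\nu(k)/\mu$ as $T\to0$. If the remainders in Eq. (14) vanish, then $\eta_U=\Lambda_\nu(k)/\mu$ for every $T$.*

*Proof.* Put $q=\max(q_\nu,k)$, and let

$$\ell(p)=q^{-\nu}-\nu q^{-\nu-1}(p-q)$$

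be the tangent to $p^{-\nu}$ at $q$. The equation for $q_\nu$ gives $\ell(1)\ge-1$, with equality when $q=q_\nu$. Consequently $|\ell(p)|\le p^{-\nu}$ on $(0,1]$, and $\ell(k)=\Lambda_\nu(k)$.

*Lower bound.* Define functionals by $l_s\cdot(p,1)=s^{-\nu}\ell(p/s)$. Fix a small $\tau_0<T$. For $0<\varepsilon<\tau_0$, consider the chain

$$N_\tau(x)=\sup\big\{|l_s\cdot x|:\ \max(\tau,\varepsilon)\le s\le\tau_0\big\}$$

with $N_\tau=0$ for $\tau>\tau_0$. Uniformly for $s\ge\tau$,

$$|l_s\cdot b(\tau)|=\mu\tau^{\nu-1}s^{-\nu}\,\big|\ell(\tau/s)+O(\tau)\big|$$

On $[\varepsilon,\tau_0]$ we therefore have

$$N_\tau(b)\le\frac{\mu}{\tau}+O(1),\qquad N_\tau(c)\ge|l_\tau\cdot c|=\frac{\Lambda_\nu(k)}{\tau}+O(1)$$

On $[0,\varepsilon]$ we have $N_\tau(b)=O(\tau^{\nu-1}\varepsilon^{-\nu})$, whose integral is bounded independently of $\varepsilon$. Equation (6) would thus give

$$\big(\Lambda_\nu(k)-\eta\mu\big)\ln(\tau_0/\varepsilon)\le O(1)$$

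This fails for small $\varepsilon$ when $\eta\mu<\Lambda_\nu(k)$. By Lemma 1, $\eta_U\ge\Lambda_\nu(k)/\mu$.

*Upper bound.* Solve

$$c(\tau)=\alpha_1(\tau)\,b(\tau)+\alpha_2(\tau)\,b(q\tau)\tag{15}$$

After its rows are divided by $\tau^\nu$ and $\tau^{\nu-1}$, this system has a nonsingular limit as $\tau\to0$. Hence it is solvable for small $\tau$, and

$$\mu\alpha_1\to\frac{k-q}{1-q},\qquad \mu\alpha_2\to\frac{(1-k)\,q^{1-\nu}}{1-q}$$

Use the causal law

$$u(\tau)=-\alpha_1(\tau)\,w(\tau)-q^{-1}\alpha_2(\tau/q)\,w(\tau/q)\tag{16}$$

where the second term is omitted for $\tau>qT$. A change of variable and Eq. (15) give $z_f=0$. As $T\to0$, the resulting bound on $\mu|u|$ tends to

$$\frac{q-k+(1-k)q^{-\nu}}{1-q}=\Lambda_\nu(k)$$

This identity is immediate for $q=k$. For $q=q_\nu$ it follows from $1+q^{-\nu}=\nu q^{-\nu-1}(1-q)$. When the remainders vanish, $\alpha_1$ and $\alpha_2$ are constant and the bound holds for all $T$. ∎

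### B. Perfect Interception with Arbitrary-Order Dynamics

Let $G_M\sim H_Ms^{-\rho_M}$ and $G_T\sim H_Ts^{-\rho_T}$ as $s\to\infty$, so that $\rho_M,\rho_T$ are the relative degrees. Define

$$\mu=\frac{|H_M|\,u_{\max}/V_M}{|H_T|\,w_{\max}/V_T},\qquad k=-\frac{V_TK_T(0)}{V_MK_M(0)}\tag{17}$$

The *capture zone* is the set of $z$ from which a causal law with $|u|\le1$ achieves $z_f=0$ against every $|w|\le1$.

**Theorem 2.** *Consider Eqs. (1) and (2) with constant positive bounds, $K_M(0)>0$, and a positive terminal closing speed, so that $k<1$.*

*(a) If $\rho_M<\rho_T$, or if $\rho_M=\rho_T=\rho$ and $\mu>\Lambda_{\rho+1}(k)$, then the capture zone contains a neighborhood of the origin for all sufficiently small $T$.*

*(b) If $\rho_M>\rho_T$, or if $\rho_M=\rho_T=\rho$ and $\mu<\Lambda_{\rho+1}(k)$, then the capture zone is empty for every $T>0$.*

*Proof.* Expanding Eq. (2) at $\tau=0$ gives

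$$\tilde B_1=-\frac{H_M\tau^{\rho_M+1}}{(\rho_M+1)!}\big[K_M(0)+O(\tau)\big],\qquad\tilde B_2=\frac{H_M\tau^{\rho_M}}{\rho_M!\,V_M}\big[1+O(\tau)\big]$$

The target expansions are the same, with the subscript $T$ and without the minus sign. Multiply the miss coordinate by $-(\rho_M+1)/(V_MK_M(0))$.

For equal relative degrees, a common rescaling and changes of the signs of $u$ and $w$ produce Eq. (14) with $\nu=\rho+1$. If $\mu<\Lambda_\nu(k)$, Lemma 3 gives a chain that violates Eq. (6) with $\eta=1$ for $z=0$, and hence for every $z$. If $\mu>\Lambda_\nu(k)$, Eq. (16) uses less than the full bound for small $T$. The values of $b$ span the plane, so the remaining authority cancels every small $z$.

If $\rho_M<\rho_T$, the coefficients in Eq. (15) tend to zero for any fixed $q\in(0,1)$, and the same argument applies. If $\rho_M>\rho_T$, Eq. (4) with $\mathcal M=\{0\}$ fails for $l=(0,1)$ and small $\tau$. ∎

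The equality case is not decided by this theorem. Table 1 lists the first three thresholds. For comparison, the corresponding miss-only threshold is $\mu=|k|$.

**Table 1. Critical maneuverability ratio for $k\le q_{\rho+1}$**

| Relative degree $\rho$ | $q_{\rho+1}$ | Critical $\mu$ |
|---|---|---|
| 0 | $\sqrt2-1$ | $(3+2\sqrt2)(1-k)-1$ |
| 1 | $0.596$ | $9.44\,(1-k)-1$ |
| 2 | $0.693$ | $13.04\,(1-k)-1$ |

### C. Zero-Order Dynamics

Take $G_M=G_T=1$, constant bounds and projection coefficients, $k\le0$, $z=0$, and $\mathcal M=\{0\}$. By homogeneity, Eq. (4) gives

$$\mu\eta_K=\sup_{x\in\mathbb R}\frac{\int_0^1|ks-x|\,ds}{\int_0^1|s-x|\,ds}$$

On $[0,1]$ the quotient equals $(x-k/2)/(x^2-x+\tfrac12)$. It decreases for $x>1$ and is at most $\max(1,|k|)$ for $x<0$. Maximizing it, and using Lemma 3 for $\eta_U$, yields

$$\mu\eta_K=(1-k)+\sqrt{(1-k)^2+1},\qquad\mu\eta_U=(3+2\sqrt2)(1-k)-1\tag{18}$$

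The ratio $\eta_U/\eta_K$ equals $2$ at $k=0$ and tends to $(3+2\sqrt2)/2\approx2.91$ as $k\to-\infty$. Most of the factor three is therefore needed even with ideal dynamics.

As an example, take the speeds of [3], $V_M=500$ m/s and $V_T=300$ m/s. In a head-on geometry $k=-0.6$. Against a $5g$ target, the linear model then requires:

- $5g$ for zero miss alone;
- $29.1g$ for zero miss and zero angle error against announced maneuvers;
- $69.4g$ for both against unannounced maneuvers.

### D. Sharpness of the Factor Three

**Theorem 3.** *For every $\Gamma<3$ there is an engagement satisfying the assumptions of Theorem 1(a), with $z=0$, for which $\eta_U>\Gamma\eta_K$. It can be chosen in either of two ways:*

*(i) with zero-order dynamics, integrable time-varying bounds, and $\mathcal M=\{0\}$;*

*(ii) with constant bounds, constant projection coefficients, stable time-invariant dynamics, and a box $\mathcal M$.*

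*Proof.* We may assume $\Gamma>0$.

(i) Take $T=1$, $K_M=K_T=1$, zero-order dynamics, and both bounds proportional to $\tau^{-1/2}$. With suitable proportionality constants and a rescaling of the miss axis,

$$b^\circ=\tau^{-1/2}(\tau,1),\qquad c^\circ=\tau^{-1/2}(k\tau,1),\qquad k=-V_T/V_M$$

Here $\nu=\tfrac12$ and $q_\nu=\tfrac14$, so Lemma 3 gives $\eta_U=4(1-k)-1$.

To estimate $\eta_K$, let $D(x)=\int_0^1|s-x|\,s^{-1/2}ds$. Its minimum is attained at the median $x=\tfrac14$ of the weight and equals $\tfrac12$. The triangle inequality gives

$$\int_0^1|ks-x|\,s^{-1/2}ds\le D(x)+\tfrac23(1-k)\le\eta^\circ D(x),\qquad\eta^\circ=1+\tfrac43(1-k)$$

By homogeneity in $\tau$ and continuity in $l$, Eq. (4) holds with $\eta=\eta^\circ$. Since $\eta_U/\eta^\circ\to3$ as $k\to-\infty$, we can fix $k$ and a number $\eta$ with

$$\Gamma\eta^\circ<\eta<4(1-k)-1$$

This proves (i).

(ii) The identity $\tau^{-1/2}=\pi^{-1/2}\int_0^\infty e^{-x\tau}x^{-1/2}dx$ shows that $\tau^{-1/2}$ is the $L^1(0,1)$ limit of finite sums

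$$h_n(\tau)=\frac1n+\sum_i\omega_ie^{-x_i\tau},\qquad\omega_i,x_i>0$$

Each $h_n$ is the step response of a stable proper transfer function. Assign this transfer function to both vehicles, and let $y_n(\tau)=\int_0^\tau h_n$. With constant bounds and a rescaled miss axis,

$$b_n=(y_n/2,\ h_n),\qquad c_n=(ky_n/2,\ h_n)$$

These converge in $L^1$ to $b^\circ$ and $c^\circ$. The response is monotone, because $y_n$ increases and $h_n$ decreases.

Let $\mathcal M_n$ be the square of half-side $\eta^\circ\|b_n-b^\circ\|_{L^1}+\|c_n-c^\circ\|_{L^1}$. Since $\eta^\circ\ge1$, Eq. (4) still holds at level $\eta^\circ$, so $\eta_K\le\eta^\circ$.

By Lemma 3, some fixed chain strictly violates Eq. (6) at level $\eta$ for $(b^\circ,c^\circ,\{0\})$. All its seminorms are bounded by $N_0$, so the violation persists for $(b_n,c_n,\mathcal M_n)$ when $n$ is large. Hence $\eta_U\ge\eta>\Gamma\eta_K$. ∎

## VI. Implementation

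Theorem 1 converts known-maneuver reachability results into guarantees. Assume a monotone response, a constant missile bound, and exact terminal demands. Let $u_K=\eta_Ku_{\max}$ be computed from Eq. (4) with $z=0$. This acceleration depends on neither $u_{\max}$ nor the commanded angle, once the linearized model is fixed.

Suppose that $u_{\max}>3u_K$. Theorem 1 provides a law of magnitude at most $3u_K$ that cancels the unknown maneuver exactly. By linearity, it can be added to any nominal command of magnitude at most $u_{\max}-3u_K$. Therefore, *every intercept angle reachable against the nominal maneuver with the bound $u_{\max}-3u_K$ is guaranteed against all admissible deviations with the bound $u_{\max}$.* For a zero-order missile, these angles are given by the formulas for $\chi_c^{\min}$ and $\chi_c^{\max}$ in [3], evaluated at the reduced bound.

In a sampled model, let $b$, $c$, and the commands be constant on each interval. Let $b_j,c_j$ be the integrals of $b,c$ over the $j$th interval in flight order. Averaging the kernel constructed in the Appendix over the intervals shows that the linear program

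$$\sum_{j\ge i}b_jK_{ji}=c_i\quad\text{for all }i,\qquad\sum_{i\le j}|K_{ji}|\le3\eta_K\quad\text{for all }j$$

is feasible. The cancelling command is $u_j=-\sum_{i\le j}K_{ji}w_i$, and its gains can be computed before the engagement.

## VII. Conclusions

The acceleration cost of an unknown target maneuver was bounded for planar linearized intercept-angle guidance with perfect measurements. For a monotone missile response and box tolerances, the cost is at most a factor of three over the announced-maneuver requirement, and no smaller factor is valid in general. The bound is independent of the target dynamics, the flight time, and the initial errors. The corresponding factor in the miss-only problem is one, so the cost is due entirely to the angle demand.

For an arbitrary missile response, the best factor lies between three and eleven. Whether it equals three remains open. For constant bounds, the existence of a zone of perfect interception at a prescribed angle was decided in closed form for dynamics of any order, apart from the equality case. Nonlinear kinematics and measurement noise were not considered.

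## Appendix: Proof of Lemma 1

Replacing $b$ and $\mathcal M$ by $\eta b$ and $\eta\mathcal M$, we may take $\eta=1$.

### A. Necessity

Let $W_\tau$ be the set of states at time-to-go $\tau$ from which some causal law succeeds. It is bounded. It is convex, because laws can be averaged, and symmetric, because $w\mapsto u[w]$ can be replaced by $w\mapsto-u[-w]$. Also $W_0=\mathcal M$ and $z\in W_T$.

Let $\tau'<\tau$. Against any $w$ on $[\tau',\tau]$, a successful law carries a state of $W_\tau$ into $W_{\tau'}$. Hence all these sets are nonempty, and

$$h_{W_\tau}(l)+\int_{\tau'}^\tau|l\cdot c|\le h_{W_{\tau'}}(l)+\int_{\tau'}^\tau|l\cdot b|$$

Integrate with respect to $\pi_{N_\tau}(dl)$, and use Eq. (5) together with $N_\tau\le N_{\tau'}$:

$$\langle N_\tau,W_\tau\rangle+\int_{\tau'}^\tau N_\tau(c(s))\,ds\le\langle N_{\tau'},W_{\tau'}\rangle+\int_{\tau'}^\tau N_\tau(b(s))\,ds$$

Sum over a partition of $[0,T]$, and note that $\langle N_T,W_T\rangle\ge N_T(z)$. The chain is bounded by $N_0$ and continuous outside a countable set. Letting the mesh tend to zero gives Eq. (6) by dominated convergence.

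### B. Sufficiency

The tolerance is treated as a control that acts at intercept. Let $X$ be the disjoint union of $[0,T]$ and the unit circle. Give it the measure $m$ that equals Lebesgue measure on $[0,T]$ and $\pi_{\mathcal M}$ on the circle. On $[0,T]$, set $g(r)=b(r)$ and $\tau(r)=r$. On the circle, set $g(r)=r$ and $\tau(r)=0$. The bracket in Eq. (6) is then $\int_XN_{\tau(r)}(g(r))\,dm$.

Consider pairs $(v,\kappa)$, where $v\in L^\infty(m)$ and $\kappa$ is a signed measure on the compact set

$$\{(s,r)\in[0,T]\times X:\ s\ge\tau(r)\}$$

Let $\mathcal P$ consist of the pairs for which $|v|\,m$ plus the $r$-marginal of $|\kappa|$ is at most $m$. This set is convex and weak-$*$ compact. Map it linearly by

$$(v,\kappa)\ \longmapsto\ \left(\int g\,v\,dm,\ \ \text{the } s\text{-marginal of }g(r)\,\kappa\right)$$

The map is weak-$*$ continuous on $\mathcal P$. Indeed, $g$ can be approximated in $L^1(m)$ by continuous functions, and the marginal bound makes the error uniform on $\mathcal P$. The image is therefore convex and weak-$*$ compact.

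Suppose that $(z,\ c(s)\,ds)$ is not in the image. The Hahn–Banach theorem gives $l_*\in\mathbb R^2$ and a continuous $l:[0,T]\to\mathbb R^2$ such that

$$l_*\cdot z+\int_0^Tl\cdot c\,ds>\sup_{\mathcal P}\left[\int(l_*\cdot g)\,v\,dm+\int l(s)\cdot g(r)\,d\kappa\right]\tag{A1}$$

Define the chain

$$N_\tau(x)=\max\Big\{|l_*\cdot x|,\ \max_{s\ge\tau}|l(s)\cdot x|\Big\}$$

The left side of Eq. (A1) is at most the left side of Eq. (6).

For the right side, fix times $s_1,\dots,s_n$. Assign the mass at each $r$, with the favorable sign, to the best choice among $l_*$ and those $l(s_i)$ with $s_i\ge\tau(r)$. This defines a member of $\mathcal P$. Let the $s_i$ run through a dense sequence that contains $T$. By monotone convergence, the supremum in Eq. (A1) is at least $\int_XN_{\tau(r)}(g(r))\,dm$. This contradicts Eq. (6).

Thus some $(v,\kappa)\in\mathcal P$ is mapped to $(z,\ c\,ds)$. Let $E$ be a Lebesgue-null set that carries the singular part of the $s$-marginal of $|\kappa|$. Deleting the part of $\kappa$ with $s\in E$ leaves the image unchanged, because $c\,ds$ gives $E$ no mass. We may therefore assume that this marginal is absolutely continuous.

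Define $\mathcal Kw$ as the density, with respect to $m$, of the $r$-marginal of $w(s)\kappa$. The operator $\mathcal K$ is linear and is unaffected by changing $w$ on a null set. It is causal because $s\ge\tau(r)$ on the support of $\kappa$. For $|w|\le1$,

$$|v|+|\mathcal Kw|\le1,\qquad\int_Xg\,(v+\mathcal Kw)\,dm=z+\int_0^Tc\,w\,d\tau$$

Take $u=-(v+\mathcal Kw)$ on $[0,T]$. Then $|u|\le1$, and $z_f$ is the integral of $r\,(v+\mathcal Kw)(r)$ over the circle with respect to $\pi_{\mathcal M}$. Hence $l\cdot z_f\le h_{\mathcal M}(l)$ for every $l$, which means that $z_f\in\mathcal M$. ∎
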